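# Multiclass Linear Discriminant Analysis without Eigenvalue Conditions: Doubly Sparse Signals and a Reference Covariance

Claude

*Autonomous unpublished manuscript*

SUMMARY: We study Gaussian discriminant analysis with a fixed number of classes, where at most $s_1$ of the $p$ features differ in mean and at most $s_0$ enter the Bayes rule. The covariance matrix is arbitrary. It is either known or estimated from $N\gtrsim p$ reference observations, which may be unlabeled. Let $s=\min(s_0,s_1)$. We construct a classifier that needs $H$ times a polynomial number of arithmetic operations, where $H\le\{e(s_0+s_1)/s\}^s$ does not depend on $p$. With $n$ labeled observations per class, and class separations bounded away from zero and infinity, its excess misclassification rate is $O\{s\log(pnH)/n+p/N\}$ for all but an exponentially unlikely set of reference samples. No eigenvalue enters this bound. When $H$ is polynomial in $p$, for example when $s_0,s_1=O(\log p)$, the method runs in polynomial time, and the first term matches the two-class minimax rate for a known covariance in ultrahigh dimensions. In contrast, under the randomized Gap Exponential Time Hypothesis, selecting $O(s)$ features that retain a tenth of the class separation is intractable in the same model.

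KEY WORDS: Computational complexity; faithfulness; ill-conditioned covariance; jointly informative features; minimax rate; ultrahigh-dimensional classification.

## 1 Introduction

In genomic studies, thousands of strongly correlated features are measured on a small number of labeled subjects. A gene with the same mean in every class can still improve classification, because it removes noise from a gene whose mean does change. Li, Hong and Li (2019) reported this in a kidney transplant study. They called the first gene jointly informative (JI) and the second marginally informative (MI).

Linear discriminant analysis (LDA) uses both kinds of features, whereas marginal screening (Fan and Fan, 2008; Pan et al., 2016) finds only the second. JI features can be reached by regularization (Cai and Liu, 2011; Mai et al., 2012; Gaynanova et al., 2016; Cai and Zhang, 2019) or by searching the covariance graph (Li et al., 2019). The guarantees for these methods deteriorate as the covariance matrix approaches singularity. Yet JI features can multiply the squared class separation by at most the condition number. Assuming a bounded condition number therefore excludes the cases in which they matter most.

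The obstacle is computational. Exhaustive search needs no eigenvalue condition, but examines about $p^s$ subsets. In regression, Zhang et al. (2014) showed under a complexity assumption that polynomial-time estimators with sparse output cannot match its rate; see also Foster et al. (2015) and Lin et al. (2026). The known efficient methods for ill-conditioned designs need other structure. Kelner et al. (2021) assume a dependency graph of small treewidth, and Kelner et al. (2023) assume few outlying eigenvalues. Chandrasekaran et al. (2025) allow any design but take the support to be random. Even when the covariance is known, innovated thresholding (Hall and Jin, 2010; Fan et al., 2013) and graphlet screening (Jin et al., 2014) are analyzed under decay or sparsity conditions on the matrix.

We start from the faithfulness condition of Li et al. (2019), which says that every MI feature enters the Bayes rule. Under it, a sparse Bayes rule forces the mean differences to be sparse too, so the signal is sparse in two mutually dual bases. We show that this double sparsity can replace all structural assumptions on the covariance. Given the covariance, or a reference sample large enough to estimate it, the search factor $p^s$ falls to a number that is free of $p$. This number is $4^s$ when $s_0=s_1=s$.

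The method, called randomly adjusted LDA (raLDA), regresses each feature on a random set of other features and screens the residuals. Several of its ingredients have precedents. The random sets come from random separation in parameterized algorithms (Cai et al., 2006), and their count resembles the set-pair bound of Bollobás (1965). Kruskal (1987) averaged partial correlations over orderings, and Tian and Feng (2023) screened with random subspaces. The updates are a form of matching pursuit (Mallat and Zhang, 1993), and we control data reuse by description length (Dwork et al., 2015). The closest work is Kelner et al. (2023), who boost over dictionaries adapted to a known covariance. To our knowledge, the decomposition in Theorem 1 and the resulting guarantee for every covariance are new.

Section 2 describes the model and the procedure, and Section 3 states its properties. Section 4 compares classification with feature selection, and Section 5 discusses limitations. Conditions and proofs are collected in the Appendix.

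## 2 Doubly Sparse Multiclass Classification

### 2.1 Notation

We write $A'$ for the transpose and $\|\cdot\|$ for the Euclidean or operator norm. For positive definite $A$, let $\|v\|_A^2=v'Av$. Put $[v]=v/\|v\|$, with $[0]=0$. Given vectors $u_1,\dots,u_p$ and $T\subseteq\{1,\dots,p\}$, let $P_T$ be the orthogonal projection onto $\operatorname{span}\{u_j:j\in T\}$. The standard normal distribution function is $\Phi$. Constants denoted by $C$ may change from line to line.

### 2.2 Marginal, Joint and Adjusted Effects

Suppose that
$$X\mid\{Y=k\}\sim N(\mu_k,\Sigma),\qquad k=1,\dots,K,$$
with at least $n$ labeled observations from each class. Let $\Omega=\Sigma^{-1}$ and $\delta_k=\mu_k-\mu_1$. The sets of MI features and of informative features are
$$\mathcal S_1=\bigcup_k\operatorname{supp}(\delta_k),\qquad \mathcal S_0=\bigcup_k\operatorname{supp}(\Omega\delta_k).$$
The JI features form $\mathcal S_0\setminus\mathcal S_1$.

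We assume that $|\mathcal S_1|\le s_1$ and $|\mathcal S_0|\le s_0$ for known integers $1\le s_0,s_1\le p$. Faithfulness, $\mathcal S_1\subseteq\mathcal S_0$, lets us take $s_1\le s_0$, but is not otherwise needed. Define
$$s=\min(s_0,s_1),\qquad H=\frac{(s_0+s_1)^{s_0+s_1}}{s_0^{s_0}s_1^{s_1}}\le\left\{\frac{e(s_0+s_1)}{s}\right\}^{s}. \tag{1}$$

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest separations $\|\mu_k-\mu_l\|_\Omega$ over $k\ne l$. For two classes we write $\Delta$. Misclassification rates weight the classes equally, and $R_{\rm Bayes}$ is the Bayes rate.

Information about the correlations comes from a matrix $\widehat\Gamma$, independent of the labeled data, that satisfies
$$\|\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}-I\|\le\eta\le 1/2. \tag{2}$$
Here $\Gamma$ is the covariance of some mixture of the $K$ classes. A known $\Sigma$ corresponds to $\Gamma=\Sigma$ and $\eta=0$. A panel of controls from one class also has $\Gamma=\Sigma$. A reference sample of size $N\ge Cp$ gives $\eta\le C(p/N)^{1/2}$ with probability at least $1-2e^{-p}$, provided the nonzero mixture weights are bounded below (Appendix A).

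An example shows why partial adjustment helps. Let
$$X=Z_1(1,1,1)'+\epsilon Z_2(1,0,-1)'+\epsilon^2Z_3(1,-2,1)',$$
where the $Z_j$ are independent normals with unit variance, and only $Z_2$ differs in mean between two classes, by $\Delta$. Then $\mathcal S_0=\mathcal S_1=\{1,3\}$. Every standardized marginal effect is at most $\epsilon\Delta$. After a feature is adjusted for both others, its standardized effect is still at most $3\epsilon\Delta$. However, the effect of $X_1$ adjusted for $X_3$ alone tends to $\Delta$ as $\epsilon\to0$.

### 2.3 Algorithm of Randomly Adjusted LDA (raLDA)

The core routine estimates a vector $\theta\in\mathbb R^d$. Its inputs are vectors $u_1,\dots,u_p\in\mathbb R^d$, independent noisy copies $y_0,\dots,y_M$ of $\theta$, a noise level $\sigma$, and a failure probability $\alpha\in(0,1/2]$. With $C_0$ a sufficiently large absolute constant, set
$$L=\log\frac{pH(M+1)}{\alpha},\qquad J=\left\lceil(s+1)H\log\frac{60s(M+1)}{\alpha}\right\rceil,\qquad \tau_i=2^i\sigma(C_0L)^{1/2}.$$

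A *random adjustment set* $T$ contains each index independently with probability $s_0/(s_0+s_1)$. Given a current estimate $x$, it generates two kinds of directions:

- the *residual directions* $[u_j-P_Tu_j]$, for $j\notin T$;
- the two *correction directions* $[P_Tx]$ and $[x-P_Tx]$.

Start with $x=0$. In each stage $i=M,M-1,\dots,0$, repeat the following step at most $30s$ times.

1. Draw $J$ new independent adjustment sets and form their directions.
2. Put $t(w)=\tau_i$ for a residual direction $w$, and $t(w)=s^{1/2}\tau_i$ for a correction direction.
3. Find the first $w$ with $|w'(y_i-x)|\ge t(w)$, and add $\operatorname{sign}\{w'(y_i-x)\}\,t(w)\,w$ to $x$. If there is no such $w$, end the stage.

Call the output $\widehat x$. Each adjustment set is processed in $O(dp^2)$ operations by Gram–Schmidt orthogonalization. Throughout, operation counts refer to real arithmetic with square roots.

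For classification, factor $\widehat\Gamma=F'F$ and let $u_j$ be the $j$th column of $F$. Take $M=\lceil2\log_2n\rceil$, $\sigma^2=16/n$ and $\alpha=1/(pn)$. From each class, set aside disjoint batches of sizes $n_i=\lceil n/2^{i+3}\rceil$, $i=0,\dots,M$. For $n\ge64$ these use at most $n/4+M+1\le n/2$ observations.

For each $k\ge2$, run the routine with $y_i=(F')^{-1}\widehat\delta_{k,i}$, where $\widehat\delta_{k,i}$ is the difference between the $i$th batch means of classes $k$ and 1. Let $\widehat x_k$ be the output, and put $\widehat w_k=F^{-1}\widehat x_k$. Finally, reduce $X$ to its scores on a basis of
$$\mathcal W=\operatorname{span}(\widehat w_2,\dots,\widehat w_K),$$
and fit the ordinary Fisher rule to these scores with the unused observations. If $\mathcal W=\{0\}$, classify arbitrarily.

Given $\widehat\Gamma$, and for fixed $K$, the total number of operations is
$$O\{s^2Hp^3\log^2(pn)+np\}. \tag{3}$$

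## 3 Theoretical properties

The first two results hold for arbitrary vectors $u_1,\dots,u_p$, including linearly dependent ones. We measure the departure from double sparsity by
$$\mathcal B(\theta)=\min_{|A|\le s_1,\ |B|\le s_0}\left\{\|P_{A^c}\theta\|^2+\|\theta-P_B\theta\|^2\right\}.$$
In two-class LDA with known $\Sigma$, the first term is the squared separation provided by the features outside $A$. The second is the squared separation lost by using only $B$.

**Theorem 1 (Random adjustment property).** *Fix $\theta,x\in\mathbb R^d$. For a set $T$, let $G(T)$ be the largest of the numbers $s\{w'(\theta-x)\}^2$ over its residual directions and $\{w'(\theta-x)\}^2$ over its correction directions. A random adjustment set satisfies*
$$P\left\{G(T)\ge\frac{\|\theta-x\|^2-\mathcal B(\theta)}{3}\right\}\ge\frac1{(s+1)H}.$$

The probability depends neither on $p$ nor on the geometry of the $u_j$. It is essential that $x$ is arbitrary, because the iterates need not be sparse in either basis. The two correction directions allow the theorem to be applied again after every update.

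**Theorem 2 (Oracle inequality).** *Let $y_0,\dots,y_M$ be independent, with $y_i\sim N(\theta,V_i)$ and $\|V_i\|\le2^{i+1}\sigma^2$. Suppose that $\|\theta\|\le2^M\sigma$. With probability at least $1-\alpha$,*
$$\|\widehat x-\theta\|^2\le\mathcal B(\theta)+5C_0\sigma^2sL.$$

Let $R_{\rm raLDA}$ denote the misclassification rate of raLDA given the training data and the adjustment sets. The expectations below are conditional on $\widehat\Gamma$. Conditions (C1)–(C3) of Appendix A collect the Gaussian model, the two sparsity bounds and (2), together with $n\ge64$ and $\Delta_{\max}\le n$.

**Theorem 3 (Excess misclassification rate).** *Assume (C1)–(C3) and $0<\Delta_-\le\Delta_{\min}\le\Delta_{\max}\le\Delta_+$. For every positive definite $\Sigma$,*
$$E(R_{\rm raLDA})-R_{\rm Bayes}\le C\left\{\frac{s\log(pnH)}{n}+\eta^2\right\},$$
*where $C$ depends only on $K$, $\Delta_-$ and $\Delta_+$.*

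**Theorem 4 (Vanishing misclassification rate).** *Assume (C1)–(C3) with $\Gamma=\Sigma$. There is a constant $C$, depending only on $K$, such that*
$$\Delta_{\min}^2\ge C\left\{\frac{s\log(pnH)}n+\eta^2\Delta_{\max}^2\right\}$$
*implies*
$$E(R_{\rm raLDA})\le(K-1)\Phi(-\Delta_{\min}/4)+Cn^{-1/2}.$$
*The bound tends to zero if $n\to\infty$ and $\Delta_{\min}\to\infty$.*

The next result is a standard second-moment bound, included to calibrate the previous two. For a related bound, see Cai and Zhang (2019).

**Theorem 5 (Lower bound).** *Let $K=2$, with $\Sigma=I$ and $\mu_1=0$ known and $n$ observations per class. Suppose that $2\le s\le p^{1/4}$, and put $h^2=(s-1)\log p/\{4(n+1)\}$. For every classifier and every $\Delta>0$, some $s$-sparse $\mu_2$ with $\|\mu_2\|=\Delta$ gives an expected misclassification rate of at least*
$$\Phi\{-(\Delta^2-h^2)_+^{1/2}/2\}-Cp^{-1/8},$$
*where $C$ is an absolute constant.*

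Suppose that $H\le p^{O(1)}$, $p\ge n^8$ and $2\le s\le p^{1/4}$, with $p\to\infty$. For fixed $\Delta\ge h$, Theorem 5 gives an excess rate of order at least $s\log p/n$. Hence, for two classes and known covariance, raLDA attains the minimax rate in polynomial time, uniformly over $\Sigma$. A reference sample of size $N\ge np$ gives the same upper bound. When $\Delta\le h$, no classifier beats random guessing asymptotically in the worst case, so the term $s\log p/n$ in Theorem 4 is also necessary.

**Remark.** The number of JI features can far exceed $n$. Suppose, as in Li et al. (2019), that each MI feature lies in a connected component of $\Omega$ of size at most $C_{\max}$. Then $|\mathcal S_0|\le s_1C_{\max}$, and (1) gives $H\le\{e(1+C_{\max})\}^{s_1}$. For $\log p=n^\varsigma$ and $\log C_{\max}=n^\xi$, raLDA is polynomial in $p$ whenever $s_1=O(n^{\varsigma-\xi})$. We use none of their lower bounds on mean differences, nonzero covariances or eigenvalues. Their method, on the other hand, needs no reference sample.

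Theorem 2 also applies to regression with a fixed design, where no additional data are required.

**Corollary 1.** *Let $Z$ be any $d\times p$ matrix, $p\ge2$, and let $y\sim N(Z\beta,\sigma^2I)$ with $\sigma$ known. Suppose that $\beta$ is $s_0$-sparse, $Z'Z\beta$ is $s_1$-sparse, and $\|Z\beta\|\le2^p\sigma$. In $H\cdot\operatorname{poly}(d,p)$ operations one can compute $\widehat x$ such that, with probability at least $1-1/p$,*
$$\|\widehat x-Z\beta\|^2\le C\sigma^2s\log(pH),$$
*where $C$ is an absolute constant.*

For $H\le p^{O(1)}$, this is the usual $\sigma^2s\log p$ guarantee of best subset selection, with no restricted eigenvalue in the denominator.

## 4 Selection versus Classification

The directions $\widehat w_k$ are generally dense. This section shows that a method based on selecting $O(s)$ of the original features cannot have a comparable running time. For two classes with mean difference $\delta$, define the separation retained by a feature set $U$ through
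$$\Delta(U)^2=\delta_U'\Sigma_{UU}^{-1}\delta_U.$$

The randomized Gap Exponential Time Hypothesis (Gap-ETH) concerns 3-CNF formulas. It asserts that, for some $c>0$, no subexponential-time randomized algorithm distinguishes satisfiable formulas from those in which every assignment violates a fraction $c$ of the clauses.

**Theorem 6 (Intractability of selection).** *Assume randomized Gap-ETH, and fix $\gamma\ge1$ and a function $f$. Consider two-class models with $\mathcal S_0=\mathcal S_1$, $|\mathcal S_0|=s$, $1\le\Delta\le2$, and a known rational $\Sigma$ of bit length $b$. No algorithm using $n(p,s)\le f(s)p^{o(s)}$ observations per class and time $f(s)b^{o(s)}$ can, in every such model, return with probability at least $2/3$ a set $U$ with*
$$|U|\le\gamma s\qquad\text{and}\qquad\Delta(U)\ge\Delta/10.$$

In particular, such an algorithm cannot achieve sure screening with $\gamma s$ features. In the same models, raLDA approaches the Bayes rate in $4^s\operatorname{poly}(p,n)$ operations once $n\gg s\{s+\log(pn)\}$.

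## 5 Discussion

Double sparsity makes classification tractable without eigenvalue conditions, provided the covariance is available and $H$ is moderate. Three limitations remain.

First, the reference sample must be at least of order $p$, unless $\Gamma$ has structure that allows (2) to hold with fewer observations. Adding a class-dependent shift to the response of a Gaussian regression produces a discriminant problem with one MI feature, in which the active predictors are JI. Dispensing with the reference sample is therefore tied to the open problem of efficient sparse regression with an arbitrary unknown design covariance.

Second, $H$ is exponential in $s$. We do not know whether polynomial time is possible when $s\gg\log p$. Third, the constants in the algorithm were chosen for the proofs, and we have not studied its numerical performance.

## Appendix A: Technical conditions

**(C1)** The $K$ classes are Gaussian with a common positive definite covariance. The labeled observations are independent, with at least $n\ge64$ per class, and $\Delta_{\max}\le n$.

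**(C2)** $|\mathcal S_1|\le s_1$ and $|\mathcal S_0|\le s_0$.

**(C3)** The matrix $\widehat\Gamma$ is independent of the labeled data and satisfies (2), where
$$\Gamma=\Sigma+\sum_k\pi_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)',\qquad\bar\mu=\sum_k\pi_k\mu_k,$$
for some probability vector $\pi$, which need not be known.

To obtain (C3) from data, let $\widetilde X_1,\dots,\widetilde X_N$ be drawn from this mixture, with every nonzero $\pi_k$ at least $\pi_0$. The vectors
$$\Gamma^{-1/2}(\widetilde X_{2i}-\widetilde X_{2i-1})/\sqrt2$$
are independent, centered and isotropic. Each is a Gaussian vector with covariance at most $I$ plus a vector of length at most $(2/\pi_0)^{1/2}$, since $\pi_k\|\mu_k-\bar\mu\|_{\Gamma^{-1}}^2\le1$. They are therefore sub-Gaussian with a constant depending only on $\pi_0$.

For $N\ge Cp$, the empirical second moment of such vectors is within $C(p/N)^{1/2}$ of $I$ in operator norm, with probability at least $1-2e^{-p}$ (Vershynin, 2018, Theorem 4.6.1). We may thus take $\widehat\Gamma$ to be the empirical second moment of $(\widetilde X_{2i}-\widetilde X_{2i-1})/\sqrt2$.

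## Appendix B: Proofs

### B.1 Proof of Theorem 1

Let $A$ and $B$ attain $\mathcal B(\theta)$, and put $z=\theta-x$. Write $A\cap B=\{j_1,\dots,j_\ell\}$, so that $\ell\le s$. Given $T$, define a chain of sets by
$$T_i=\{T\setminus(A\cup B)\}\cup(B\setminus A)\cup\{j_1,\dots,j_i\},\qquad i=0,\dots,\ell.$$
Then $T_0\subseteq A^c$ and $T_\ell\supseteq B$. Let $r_i=[u_{j_i}-P_{T_{i-1}}u_{j_i}]$, which is a residual direction of $T_{i-1}$. Since $P_{T_i}-P_{T_{i-1}}=r_ir_i'$,
$$\|z\|^2=\|P_{T_0}z\|^2+\sum_{i=1}^\ell(r_i'z)^2+\|z-P_{T_\ell}z\|^2. \tag{4}$$

Put $g=[P_{T_0}x]$. The vectors $P_{T_0}z$ and $P_{T_0}\theta$ differ by a multiple of $g$, so they have the same component orthogonal to $g$. Also $g'P_{T_0}z=g'z$. Hence
$$\|P_{T_0}z\|^2\le(g'z)^2+\|P_{T_0}\theta\|^2\le(g'z)^2+\|P_{A^c}\theta\|^2.$$
The same argument with $\widetilde g=[x-P_{T_\ell}x]$ gives
$$\|z-P_{T_\ell}z\|^2\le(\widetilde g'z)^2+\|\theta-P_B\theta\|^2.$$
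Substituting in (4) and using $\ell\le s$, we obtain for every $T$
$$\|z\|^2-\mathcal B(\theta)\le(g'z)^2+\sum_{i=1}^\ell(r_i'z)^2+(\widetilde g'z)^2\le3\max_{0\le i\le\ell}G(T_i).$$
There is therefore a fixed index $i$ such that
$$P\{3G(T_i)\ge\|z\|^2-\mathcal B(\theta)\}\ge1/(s+1).$$

The set $T_i$ is distributed as $T$ conditioned on
$$T\cap(A\cup B)=(B\setminus A)\cup\{j_1,\dots,j_i\}.$$
This event includes only elements of $B$ and excludes only elements of $A$. Its probability is thus at least
$$\left(\frac{s_0}{s_0+s_1}\right)^{s_0}\left(\frac{s_1}{s_0+s_1}\right)^{s_1}=\frac1H.$$
Multiplying the two probabilities completes the proof. ∎

### B.2 Proof of Theorem 2

Draw the adjustment sets for all $30s(M+1)$ possible steps in advance. We define two events.

Let $\mathcal E_1$ be the event that, at every executed step, at least one of the $J$ sets satisfies the inequality of Theorem 1 for the current $x$. The sets used at a step are independent of that $x$. Hence
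$$P(\mathcal E_1^c)\le30s(M+1)\exp[-J/\{(s+1)H\}]\le\alpha/2.$$

Let $\mathcal E_2$ be the event that, for every $i$, all directions examined in stage $i$ satisfy
$$|w'(y_i-\theta)|\le t(w)/4.$$
To bound its probability, fix $i$ and condition on all adjustment sets and on $y_M,\dots,y_{i+1}$. This determines the starting point of stage $i$ and its at most $30sJp$ residual directions.

The correction directions depend on $y_i$, but only through the earlier updates in the stage. Step lengths are fixed, so each update is one of at most $2J(p+2)$ possibilities. All correction directions therefore belong to a collection that does not depend on $y_i$ and has size at most
$$60sJ\{2J(p+2)\}^{30s}.$$
Since $s\le p$ and $\log J\le CL$, the residual and correction collections have sizes at most $e^{CL}$ and $e^{CsL}$, with $C$ absolute and free of $C_0$.

For a fixed $w$ with $\|w\|\le1$,
$$P\{|w'(y_i-\theta)|>t/4\}\le2\exp\{-t^2/(64\cdot2^i\sigma^2)\}.$$
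This is at most $2e^{-C_0L/64}$ for $t=\tau_i$, and at most $2e^{-C_0sL/64}$ for $t=s^{1/2}\tau_i$. For large $C_0$, a union bound gives failure probability at most $e^{-L}\le\alpha/\{2(M+1)\}$ in each stage. Thus $P(\mathcal E_2^c)\le\alpha/2$.

Work now on $\mathcal E_1\cap\mathcal E_2$, and write $z=\theta-x$. An accepted direction $w$, with its chosen sign, has $w'z\ge3t(w)/4$. The update lowers $\|z\|^2$ by
$$2t(w)\,w'z-t(w)^2\ge t(w)^2/2\ge\tau_i^2/2.$$

Suppose that stage $i$ begins with
$$\|z\|^2\le\mathcal B(\theta)+20s\tau_i^2. \tag{5}$$
We claim that it ends with
$$\|z\|^2\le\mathcal B(\theta)+5s\tau_i^2. \tag{6}$$
If all $30s$ updates are made, the total decrease is at least $15s\tau_i^2$, which gives (6). Otherwise some step accepts no direction. Every direction at that step has $|w'z|\le5t(w)/4$, so all of its sets satisfy $G(T)\le25s\tau_i^2/16$. By $\mathcal E_1$,
$$\|z\|^2-\mathcal B(\theta)\le75s\tau_i^2/16,$$
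which again gives (6).

Inequality (5) holds for $i=M$ because $\|\theta\|\le2^M\sigma\le\tau_M$. Since $\tau_i=2\tau_{i-1}$, inequality (6) for stage $i$ is (5) for stage $i-1$. The case $i=0$ is the assertion. ∎

### B.3 Accuracy of the estimated directions

Define $\varepsilon=\max_k\|\widehat w_k-\Gamma^{-1}\delta_k\|_\Gamma$. We show that, under (C1)–(C3), with probability at least $1-K/(pn)$,
$$\varepsilon^2\le C\{s\log(pnH)/n+\eta^2\Delta_{\max}^2\}. \tag{7}$$

Fix $k$, and put $\theta=(F')^{-1}\delta_k$ and $\theta^\circ=F\Gamma^{-1}\delta_k$. Since $\Sigma\preceq\Gamma\preceq2\widehat\Gamma$, the covariance of $y_i$ has norm at most $4/n_i\le2^{i+1}\sigma^2$. Likewise, $\|\theta\|\le\sqrt2\,\Delta_{\max}\le2^M\sigma$. Theorem 2 therefore applies.

We have $u_j'\theta=\delta_{kj}$, so $P_{\mathcal S_1^c}\theta=0$. The range of $\Gamma-\Sigma$ lies in the span of the $\delta_l$. Hence
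$$\Gamma^{-1}\delta_k=\Omega\{\delta_k-(\Gamma-\Sigma)\Gamma^{-1}\delta_k\}$$
is supported on $\mathcal S_0$, and $P_{\mathcal S_0}\theta^\circ=\theta^\circ$. With $D=\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}$ and $v=\Gamma^{-1/2}\delta_k$,
$$\mathcal B(\theta)\le\|\theta-\theta^\circ\|^2=v'(I-D)^2D^{-1}v\le2\eta^2\Delta_{\max}^2.$$
Finally,
$$\|\widehat w_k-\Gamma^{-1}\delta_k\|_\Gamma^2\le2\|\widehat x_k-\theta^\circ\|^2\le4\|\widehat x_k-\theta\|^2+4\|\theta-\theta^\circ\|^2.$$
Theorem 2 and a union bound over $k$ give (7).

We also record the error of the final Fisher fit. Condition on $\mathcal W$, which has dimension at most $K-1$. By affine invariance, we may assume that the scores have covariance $I$ and that class 1 has mean zero. Let $\zeta$ be the largest of the errors in their estimated means and, in operator norm, their pooled covariance. The fit uses at least $n/2$ new observations per class, so
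$$E(\zeta^2\mid\mathcal W)\le C/n, \tag{8}$$
with $C$ depending only on $K$.

### B.4 Proof of Theorem 3

Fix $k\ne l$ and let $\delta=\mu_k-\mu_l$. Put $c_j=(\mu_j-\bar\mu)'\Omega\delta$. Then $|c_j|\le\Delta_+^2$ and $\sum_j\pi_jc_j=0$, so
$$\Gamma\Omega\delta=\delta+\sum_j\pi_jc_j\delta_j.$$
Apply $\Gamma^{-1}$ and replace each $\Gamma^{-1}\delta_j$ by $\widehat w_j$, with $\widehat w_1=0$. Since $\Sigma\preceq\Gamma$,
$$\min_{w\in\mathcal W}\|\Omega\delta-w\|_\Sigma\le(2+\Delta_+^2)\varepsilon. \tag{9}$$

Let $f_k$ be the density of class $k$, and put
$$\Lambda=\log(f_k/f_l)(X)=\{X-(\mu_k+\mu_l)/2\}'\Omega\delta.$$
The log likelihood ratio of the scores has the same form, with $\Omega\delta$ replaced by the minimizer in (9). Let $\widehat\Lambda$ be its fitted version and let $Q=\Lambda-\widehat\Lambda$. Write $E_k$ for expectation over a new $X$ from class $k$. When $\zeta\le1/2$, fitting changes the standardized coefficients by at most $C\zeta$. Together with (9), this gives
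$$\nu^2:=E_k(Q^2)\le C(\varepsilon^2+\zeta^2).$$

We claim that the excess rate is at most $C(\varepsilon^2+\zeta^2)$. It never exceeds one, so we may assume that $\varepsilon+\zeta$ is small enough that $\zeta\le1/2$ and $\nu\le\Delta_-/2$ for all pairs.

Where the Bayes rule chooses $k$ and raLDA chooses $l$, we have $0\le\Lambda\le Q$ and $f_k-f_l\le f_k\Lambda$. The pair $(k,l)$ thus contributes at most
$$E_k\{\Lambda\,1(0\le\Lambda\le Q)\}$$
to the excess rate. The variables $\Lambda$ and $Q$ are jointly Gaussian. Write $Q=a\Lambda+Q_0$, with $Q_0$ independent of $\Lambda$. Then $|a|\le\nu/\Delta_-\le1/2$ and $E_k(Q_0^2)\le C\nu^2$.

The event $0\le\Lambda\le Q$ implies $\Lambda\le2|Q_0|$. The density of $\Lambda$ is at most $1/\Delta_-$, so the contribution is at most $2E_k(Q_0^2)/\Delta_-\le C\nu^2$. Summing over pairs proves the claim. The theorem follows from (7) and (8), as the event on which (7) fails contributes at most $K/(pn)$. ∎

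### B.5 Proof of Theorem 4

When $\Gamma=\Sigma$, the vector $\widehat w_k-\widehat w_l$ is within $2\varepsilon$ of $\Omega(\mu_k-\mu_l)$ in the $\Sigma$-norm. By the Pythagorean identity, the squared separation of the two classes in the scores is at least $\Delta_{\min}^2-4\varepsilon^2$. On the event (7), this is at least $\Delta_{\min}^2/4$ if the constant in the hypothesis is large enough. The Bayes rate for the scores is then at most $(K-1)\Phi(-\Delta_{\min}/4)$.

The fitted Fisher rule is the Bayes rule for the fitted Gaussian laws. Each fitted law is within total variation distance $C\zeta$ of the true law of the scores. Fitting therefore adds at most $2C\zeta$ to the error. Now apply (8), and add the probability $K/(pn)$ that (7) fails. ∎

### B.6 Proof of Theorem 5

From the indices $2,\dots,p$, take $s-1$ disjoint groups of size $q=\lfloor(p-1)/(s-1)\rfloor\ge p/(2s)$. Let $v$ have one uniformly placed entry $\pm(s-1)^{-1/2}$ in each group, with all positions and signs independent. Put $g=\min(h,\Delta)$ and
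$$\mu_2=(\Delta^2-g^2)^{1/2}e_1+gv.$$

Compare the joint law of the training data and a test observation, averaged over $v$, with the law in which $gv$ is replaced by zero. For either test label, at most $n+1$ observations involve $v$. Let $\widetilde v$ be an independent copy of $v$, and put $t=(n+1)g^2/(s-1)\le(\log p)/4$. The chi-squared divergence is at most
$$E\,e^{(n+1)g^2v'\widetilde v}-1=\left(1+\frac{\cosh t-1}{q}\right)^{s-1}-1\le e^{2s^2p^{-3/4}}-1\le Cp^{-1/4}.$$
The total variation distance is thus at most $Cp^{-1/8}$. Under the comparison law, every classifier has error at least $\Phi\{-(\Delta^2-g^2)^{1/2}/2\}$. Some value of $v$ has an error at least as large as the average. ∎

### B.7 Proof of Corollary 1

Take the columns of $Z$ as the $u_j$, and let $\theta=Z\beta$, $M=p$ and $\alpha=1/p$. The sets $A=\operatorname{supp}(Z'Z\beta)$ and $B=\operatorname{supp}(\beta)$ show that $\mathcal B(\theta)=0$.

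Let $\omega_i=2^{-i-1}/(1-2^{-M-1})$, so that $\sum_{i=0}^M\omega_i=1$. Generate independent $\xi_i\sim N(0,\sigma^2I/\omega_i)$, and put
$$y_i=y+\xi_i-\sum_j\omega_j\xi_j.$$
A covariance calculation shows that the $y_i$ are independent $N(\theta,\sigma^2I/\omega_i)$ vectors. Since $1/\omega_i\le2^{i+1}$, Theorem 2 applies. ∎

### B.8 Proof of Theorem 6

We use the following hardness result for unique set cover (Manurangsi, 2020). Under randomized Gap-ETH, for every constant $\gamma'\ge1$ and function $f$, no $f(k)m^{o(k)}$-time randomized algorithm distinguishes between set systems of input size $m$ of these two kinds:

- some $k$ sets partition the universe;
- no $\gamma'k$ sets cover the universe.

Our reduction adapts that of Natarajan (1995) so that the resulting model is faithful.

Given sets $D_1,\dots,D_q$ in a universe $D$, let $p=q+1$, $s=k+1$, $n=n(p,s)$, $\lambda=10^{-2}$ and $\epsilon=10^{-4}/(nk)$. With independent standard normal variables $Z_a$ and $\xi_j$, let $\Sigma$ be the covariance of
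$$X_0=\sum_{a\in D}Z_a+\lambda\xi_0,\qquad X_j=\sum_{a\in D_j}Z_a+\epsilon\xi_j,\quad j=1,\dots,q.$$
It is rational and positive definite. Simulate two classes with means $0$ and $\delta^*=\lambda e_0$, and run the supposed selection algorithm within its time bound. Accept if the selected features correspond to a cover of $D$ by at most $2\gamma k$ sets. A system with no such cover is never accepted.

Suppose instead that $\{D_j:j\in\mathcal C\}$ partitions $D$, with $|\mathcal C|=k$. Put $\beta=(e_0-\sum_{j\in\mathcal C}e_j)/\lambda$. Then
$$\beta'X=\xi_0-\frac\epsilon\lambda\sum_{j\in\mathcal C}\xi_j,\qquad \delta:=\Sigma\beta=\lambda e_0-\frac{\epsilon^2}\lambda\sum_{j\in\mathcal C}e_j.$$
The model with mean difference $\delta$ has $\mathcal S_0=\mathcal S_1=\{0\}\cup\mathcal C$ and $\Delta^2=1+k\epsilon^2/\lambda^2\in[1,4]$.

A mean shift that results from shifting the underlying standard normals by a vector of length $t$ has Mahalanobis length at most $t$. Shifting $\xi_j$ by $-\epsilon/\lambda$ for $j\in\mathcal C$ shows that
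$$\|\delta-\delta^*\|_\Omega\le k^{1/2}\epsilon/\lambda\le10^{-2}/n.$$
The simulated sample is therefore within total variation distance $0.01$ of a sample from this model. With probability at least $2/3-0.01$, the algorithm returns a set $U$ with $|U|\le\gamma(k+1)\le2\gamma k$ and $\Delta(U)\ge1/10$.

If the sets indexed by $U\setminus\{0\}$ missed some $a\in D$, then $\delta_U^*$ would result from shifting $Z_a$ by $\lambda$. This would give $\Delta(U)\le\lambda+10^{-2}<1/10$. Hence those sets cover $D$, and the reduction accepts.

The algorithm reads only finitely many digits of the observations. These can be simulated to total variation error $0.01$ with polynomial overhead. The bit length of $\Sigma$ is polynomial in $m$ and $\log n$, so the reduction runs in time $\widetilde f(k)m^{o(k)}$ for some function $\widetilde f$. Its error is one-sided, and a constant number of repetitions contradicts the cited result with $\gamma'=2\gamma$. ∎
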